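# On the problem of adapting to all filters in tomography

Claude

*Autonomous unpublished manuscript*

A linear reconstruction from noisy Radon data is determined by its filter. Adaptive procedures tune a bandwidth, or a few shape parameters, and pay a factor $\log n$ in the variance. We show that the whole filter can be left free at the same price. For every bounded image, one estimator matches the best bias–variance trade-off over all kernels with $L_1$ norm at most $M$, whatever their shape. It also adapts to spatial inhomogeneity. The logarithm is necessary, and so is a constant polynomial in $M$. Without an $L_1$ bound, even choosing one bandwidth per direction costs a power of $n$. The proof rests on Sanders's form of the Bogolyubov–Ruzsa lemma.

*Keywords:* adaptive methods; additive combinatorics; oracle inequality; Radon transform

## 1. Introduction

In X-ray tomography an image $f$ on $\mathbb R^d$ has to be recovered from $n$ noisy hyperplane integrals (Natterer 1986). The standard reconstruction is filtered back-projection. Its expectation is a convolution $K*f$, so choosing the filter amounts to choosing the kernel $K$. Minimax rates under known smoothness go back to Johnstone and Silverman (1990), Korostelev and Tsybakov (1991) and Donoho (1995).

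Cavalier (2001) sought an estimator that does about as well on each individual bounded image as an oracle who knows that image. He fixed one radial filter and selected its bandwidth at each point, following Lepskii (1990) and Lepski *et al.* (1997). He obtained the ideal trade-off with the variance multiplied by $\log n$, and conjectured that this is the right benchmark. Abhishek and Arya (2020) confirmed that the logarithm is needed on planar Sobolev classes. For other adaptive results in tomography, see Kerkyacharian *et al.* (2012) and Brenner Miguel and Steck (2023).

Cavalier's oracle chooses only a scale. For a layered, fibrous or crystalline object, a kernel of the right shape, possibly disconnected, is better by a power of $n$. Can one compete with an oracle who chooses the entire filter?

Two general theories address this question for direct observations. Goldenshluger and Lepski (2008; 2009) select from a family of kernels bounded in $L_1$. Their bounds involve the supremum of the noise over the family, which is small for regular finite-dimensional families. It is far too large for the family of all kernels, since a kernel can put its mass where the noise is positive. Juditsky and Nemirovski (2009) and Harchaoui *et al.* (2015) compete with all filters on a given window. They lose a power of the ratio between the oracle's variance and that of the plain average over the window. For thin or sparse kernels this ratio is a power of $n$.

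We prove that adapting to all kernels with $\|K\|_1\le M$ costs the same factor $\log n$ as adapting to one bandwidth. The reason is that their tenth convolution powers can all be estimated simultaneously, as accurately as if there were only polynomially many of them. This in turn holds because the frequencies passed by such a kernel lie, for the most part, in a few generalized arithmetic progressions.

Several ingredients are borrowed. Convolving a filter with itself is a device of Juditsky and Nemirovski, and comparing kernels through their convolution is that of Goldenshluger and Lepski. Our chaining uses Maurey's sampling method as in Rudelson and Vershynin (2008), with the exceptional frequencies allowed by Bourgain (2014). Chaining with robust mean estimates appears in Bartl and Mendelson (2025). The covering argument uses Sanders (2012) and a localized form of the lemma of Chang (2002), and its iteration resembles that of Green and Sanders (2008). Green (2005) used additive structure to improve a related union bound for random Cayley graphs.

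In Section 2 we construct the estimator. Theorem 1 is the simultaneous bound, Theorem 2 is the oracle inequality, Theorem 3 gives examples and Theorem 4 gives lower bounds. The proofs are in Section 3.

## 2. Model and results

Let $d\ge2$ and $n\ge3$. Let $B(L)$ be the set of measurable functions bounded by $L$ which vanish outside the unit ball. Write $Rf(s,u)$ for the integral of $f$ over $\{x:\langle x,s\rangle=u\}$. We observe

$$Y_i=Rf(s_i,u_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $(s_i,u_i)$ are uniform on $S^{d-1}\times[-1,1]$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$, and all are independent. The numbers $L,\sigma>0$ are known. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $d,L,\sigma$. Sup-norms are essential suprema. Put $\hat K(\omega)=\int K(x)e^{i\langle\omega,x\rangle}dx$ and

$$v^2(K)=\frac1n\int_{\mathbb R^d}|\omega|^{d-1}|\hat K(\omega)|^2d\omega .$$

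**Lemma 1.** *Let $K\in L_2$ have compact support and $v(K)<\infty$. Let $G_K(s,\cdot)$ have Fourier transform $|S^{d-1}|(2\pi)^{1-d}|t|^{d-1}\hat K(ts)$. For $f\in B(L)$, the statistic*

$$\bar f_K(x)=\frac1n\sum_{i=1}^nG_K(s_i,\langle s_i,x\rangle-u_i)Y_i$$

*has mean $K*f(x)$ and variance at most $Cv^2(K)$.*

**Proof.** The Fourier transform of $Rf(s,\cdot)$ is $\hat f(ts)$ (Natterer 1986). Plancherel's formula and polar coordinates give the mean. They also give $\iint|G_K|^2=Cnv^2(K)$. Finally, $E(Y_1^2\mid s_1,u_1)\le C$. $\square$

For $M\ge1$, let $\mathcal K(M)$ be the set of all real $K\in L_2$ supported in $\{|x|\le2\}$ such that

$$\int K=1,\qquad \|K\|_1\le M,\qquad v(K)<\infty .$$

Such kernels satisfy $v^2(K)\ge c/n$. Our first benchmark is

$$r_n^*(f)=\inf_{K\in\mathcal K(M)}\big\{\|K*f-f\|_\infty^2+v^2(K)\log n\big\}.$$

Cavalier measures the bias at a single point $x$. That is not meaningful for arbitrary kernels, since values of $f$ above and below $f(x)$ can be averaged to give exactly $f(x)$. To allow for spatial inhomogeneity we use instead

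$$\mathcal E_n(t,f)=\inf\Big\{\int\big(|K*f-f|-t\big)_+dx:\ K\in\mathcal K(M),\ v^2(K)\log n\le t^2\Big\},$$

with $\inf\emptyset=\infty$. This measures how much of the image the best filter fails to reproduce to accuracy $t$. It is non-increasing in $t$.

The estimator is built from a confidence set. Regard functions supported in $\{|x|\le3\}$ as functions on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. On $\mathbb T$ we use the uniform probability measure. We multiply kernels by $(2\pi)^d$, so that $K*f$, $\|K\|_1$ and $\hat K(k)$ keep their values. For $\varphi:\mathbb Z^d\to\mathbb C$ and $S\subset\mathbb Z^d$, put

$$w(k)=(1+|k|)^{d-1},\quad w(S)=\sum_{k\in S}w(k),\quad \|\varphi\|_w^2=\sum_kw(k)|\varphi(k)|^2,\quad[\varphi,g]=\sum_k\varphi(k)\hat g(k).$$

Then $H*g(0)=[\hat H,g]$. By the equivalence of Sobolev norms for functions with fixed compact support,

$$\|\hat K\|_w^2\le Cnv^2(K),\qquad K\in\mathcal K(M).\tag{1}$$

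Let $\Sigma_0=\{0\}$ and $\Sigma_j=\{k\in\mathbb Z^d:2^{j-1}\le|k|<2^j\}$. Let $\Omega=\bigcup_{j\le J}\Sigma_j$, where $n\le2^J<2n$. A *progression of rank $r$* is a set

$$P=\{t_1a_1+\dots+t_ra_r:\ t_i\in\mathbb Z,\ |t_i|\le l_i\},\qquad a_i\in\mathbb Z^d,\ l_i\in\mathbb N.$$

Call it *admissible* if all $|a_i|$ and $l_i$ are at most $48n$. Let $\mathcal F_r$ consist of the unions of at most $r$ sets $P\cap\Sigma_j$, with $j\le J$ and $P$ admissible of rank at most $r$. Then $\log|\mathcal F_r|\le Cr^2\log n$.

Let $\mathcal M_j$ be the set of sequences

$$k\mapsto4^{-j}\sum_{l=1}^{4^j}\epsilon_le^{i\langle k,x_l\rangle},$$

where $\epsilon_l\in\{0,\pm1\}$ and the $x_l$ lie in the grid of $\mathbb T$ with mesh $2\pi n^{-10d}$. For integers $r\ge1$ and $0\le j\le r$, put $\eta_{r,j}=8\sqrt r\,2^{-j}$ and

$$\mathcal A_{r,j}=\{m^2I(|m|>\eta_{r,j}):m\in\mathcal M_j\},\qquad \mathcal A_{r,r+1}=\{mm':m,m'\in\mathcal M_r\}.$$

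For $1\le j\le r+1$, define

$$\mathcal D_{r,j}=\{(\alpha-\alpha')1_{F\setminus F'}:\ \alpha\in\mathcal A_{r,j},\ \alpha'\in\mathcal A_{r,j-1},\ F,F'\in\mathcal F_r\}.$$

We have $\log|\mathcal D_{r,j}|\le C(r^2+4^j)\log n$. Hence there are integers $\ell_{r,j}\asymp(r^2+4^j)\log n$ with $\sum_{r,j}2|\mathcal D_{r,j}|e^{-\ell_{r,j}}\le n^{-2}$.

Take $\varphi\in\mathcal D_{r,j}$ with $8\ell_{r,j}\le n$. Apply Lemma 1 to a smooth cut-off of the trigonometric polynomial with coefficients $\varphi$. Each observation then gives an unbiased estimate of $[\varphi,f]$ with variance at most $C\|\varphi\|_w^2$. Average these over $8\ell_{r,j}$ disjoint blocks of size $\lfloor n/(8\ell_{r,j})\rfloor$. Let $y_\varphi$ be the median of the averages, taken separately for real and imaginary parts. By the Chebyshev and Hoeffding inequalities, for a suitable $C$, the bound

$$|y_\varphi-[\varphi,g]|\le C\|\varphi\|_w\sqrt{\ell_{r,j}/n}\tag{2}$$

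holds for $g=f$ with probability at least $1-2e^{-\ell_{r,j}}$. Let $\mathcal C_n$ be the set of $g\in B(L)$ which satisfy all these finitely many constraints.

**Theorem 1.** *For every $f\in B(L)$ we have $P_f(f\in\mathcal C_n)\ge1-n^{-2}$. For all $g,g'\in\mathcal C_n$ and every real $K\in L_2(\mathbb T)$,*

$$\|K^{*10}*(g-g')\|_\infty\le C\|K\|_1^9\,\|\hat K\|_w\sqrt{\frac{\log n}n}.$$

Let $t_1<\dots<t_m$ be the powers of two $t\le1$ for which some $K\in\mathcal K(M)$ has $v^2(K)\log n\le t^2$. For each of them, let $(g_t,K_t)$ minimize

$$\int\big(|K*g-g|-t\big)_+dx\quad\text{over } g\in\mathcal C_n,\ K\in\mathcal K(M),\ v^2(K)\log n\le t^2.\tag{3}$$

The set $\mathcal C_n$ is weakly compact, the kernels form a compact set in $L_2$, and the criterion is lower semicontinuous. So a minimizer exists and can be chosen measurably.

The last step is local, and is a variant of Lepskii's rule. Put $C_M=C_0M^{19}$, with $C_0=C_0(d,L,\sigma)$ large. At a point $x$, start from $z_1=g_{t_1}(x)$. Let $z_j$ be the point nearest to $z_{j-1}$ in

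$$[\,g_{t_j}(x)-C_Mt_j,\ g_{t_j}(x)+C_Mt_j\,],$$

and set $f^*(x)=z_m$. If $\mathcal C_n$ or the list of levels is empty, set $f^*=0$. In all cases $f^*\in B(L)$.

**Theorem 2.** *For every $f\in B(L)$, with probability at least $1-n^{-2}$,*

$$\int\big(|f^*-f|-4C_Mt\big)_+dx\le C_M\sum_{j\ge0}\mathcal E_n(2^jt,f)\qquad\text{for all }t>0.\tag{4}$$

*In particular,*

$$E_f\|f^*-f\|_\infty^2\le CC_M^2\,r_n^*(f).\tag{5}$$

If $f^*(x)$ is replaced by the upper limit of its averages over balls shrinking to $x$, then (5) bounds the risk at every continuity point of $f$. The theorem does not contain Cavalier's pointwise inequality, whose kernel is not integrable and whose bias is measured at one point. We make no claim that $f^*$ can be computed efficiently.

We give three examples. For $A\subset\mathbb R^d$, let $1/\tau(A)$ be the infimum of $\int|\omega|^{d-1}|\hat K|^2$ over probability densities vanishing outside $A$. For $d=3$ and a smooth domain, $\tau$ is a multiple of the torsional rigidity. Write $\Delta_y^k$ for the $k$th difference with step $y$.

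**Theorem 3.** *Take $M=2$ and $f\in B(L)$.*

(i) *Let $A_t=\{|y|\le2:\|f(\cdot-y)-f\|_\infty\le t\}$ be the set of $t$-almost periods of $f$. Then*

$$E_f\|f^*-f\|_\infty^2\le C\inf_{t>0}\Big\{t^2+\frac{\log n}{n\,\tau(A_t)}\Big\}.$$

(ii) *Let $1\le p\le\infty$ and $0<\beta_i<k$. Suppose that, for some unknown orthonormal basis $(e_i)$, we have $\|\Delta^k_{he_i}f\|_p\le C'|h|^{\beta_i}$ for all $h$ and $i$. Put $\gamma=\sum_i1/\beta_i+(d-1)/\min_i\beta_i$. If $1<q<p(1+2/\gamma)$, or $p=q=\infty$, then*

$$E_f\|f^*-f\|_q^2\le C(\log n/n)^{2/(2+\gamma)}.$$

(iii) *Suppose that $f(x)=F(x,\langle\omega_1,x\rangle,\dots,\langle\omega_r,x\rangle)$, where $F$ is $C'$-Lipschitz on $\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)^r$. If the unknown frequencies satisfy $|\omega_i|\le\Lambda$, with $\Lambda\ge1$, then*

$$E_f\|f^*-f\|_\infty^2\le C(\Lambda^{d-1}\log n/n)^{2/(2d+r+1)}.$$

*The constants in* (ii) *and* (iii) *may also depend on $C',\beta_i,k,p,q,r$.*

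For $q>p$, part (ii) relies on the local step. With $p=\infty$ and $\beta_i=\beta-d/2$, it gives the rate of Cavalier's Theorem 3 on Sobolev balls, now in sup-norm. Part (iii) covers crystals and quasi-crystals. Take $f=\chi(x)\cos(\Lambda x_1)$, with $\chi$ a smooth bump at the origin and $\Lambda=n^{1/(2d-1)}$. Cavalier's benchmark at the origin then stays bounded away from zero, while the risk of $f^*$ decreases like a power of $n$.

We turn to lower bounds. A natural family without an $L_1$ bound is obtained by giving each direction its own bandwidth. For an even measurable $\delta:S^{d-1}\to(0,1]$, let $f_\delta$ have Fourier transform $\hat f(\omega)I\big(|\omega|\le1/\delta(\omega/|\omega|)\big)$. The corresponding benchmark is

$$r_n^{\rm dir}(f)=\inf_\delta\Big\{\|f_\delta-f\|_\infty^2+\frac1n\int_{S^{d-1}}\delta(s)^{1-2d}ds\Big\}.$$

**Theorem 4.** (i) *There is $M_0$ such that the following holds for large $n$ and $M_0\le M\le n^{1/48}$. Suppose that an estimator $\tilde f$ and numbers $A,B\ge1$ satisfy*

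$$E_f|\tilde f(0)-f(0)|\le B\|K*f-f\|_\infty+Av(K)$$

*for all continuous $f\in B(L)$ and all $K\in\mathcal K(M)$. Then $AB^{d/2}\ge cM\sqrt{\log n}$.*

(ii) *Let $\gamma<(d-1)/(4d-2)$. For large $n$ and every estimator $\tilde f$, there is a continuous $f\in B(L)$ with $E_f(\tilde f(0)-f(0))^2\ge n^\gamma r_n^{\rm dir}(f)$.*

Thus the factor $\log n$ in (5) has the exact order, and the constant must grow polynomially in $M$. We have not tried to optimize the exponent 19.

## 3. Proofs

For a finite non-empty $S\subset\mathbb Z^d$, let $jS$ be the $j$-fold sumset. Let $\mathsf E(S)$ be the number of solutions of $k_1+k_2=k_3+k_4$ in $S$. We use four published results, in which $\kappa\ge2$ and $C$ is absolute. For the first three, see Tao and Vu (2006).

- *Balog–Szemerédi–Gowers.* If $\mathsf E(S)\ge|S|^3/\kappa$, then some $S'\subset S$ has $|S'|\ge\kappa^{-C}|S|$ and $|2S'|\le\kappa^C|S'|$.
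- *Plünnecke–Ruzsa.* If $|2S|\le\kappa|S|$, then $|jS-lS|\le\kappa^{j+l}|S|$.
- *Ruzsa's covering lemma.* For finite non-empty $P$, the set $S$ is covered by at most $|S+P|/|P|$ translates of $P-P$.
- *Sanders (2012, Theorem 1.1).* If $|2S|\le\kappa|S|$, then $2S-2S$ contains a progression of rank at most $C\log^6\kappa$ and cardinality at least $\exp(-C\log^7\kappa)|S|$.

Sanders allows a finite subgroup as a summand of the progression. In $\mathbb Z^d$ this subgroup is trivial.

Theorem 1 requires four lemmas. The first covers the large Fourier coefficients of a function by progressions.

**Lemma 2.** *Let $H\ge0$ on $\mathbb T$, with $\|H\|_1\le1$ and $\|H\|_2^2\le N$. Let $0<\theta\le1/2$, $D\ge1/\theta$ and $r=C\theta^{-2}\log^7D$. Then all but at most $N/D$ points of $\{k\in\Omega:|\hat H(k)|\ge\theta\}$ are covered by at most $4/\theta$ admissible progressions, each of rank at most $r$ and cardinality at most $e^rN$.*

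**Proof.** We remove pieces of $H$ successively. Let $U$ be the current remainder, with $0\le U\le H$; initially $U=H$. Put

$$S=\{k\in\Omega:|\hat U(k)|\ge\theta/2\}.$$

Stop if $|S|\le N/D$. Otherwise $N/D<|S|\le4N/\theta^2$, and we proceed as follows.

*Step 1: a progression.* Choose $T=\sum_{k\in S}c_ke^{i\langle k,\cdot\rangle}$ with $|c_k|=1$ and $\int UT\ge\theta|S|/2$. By Hölder's inequality,

$$\theta|S|/2\le\|U\|_{4/3}\|T\|_4\le N^{1/4}\mathsf E(S)^{1/4}.$$

Hence $\mathsf E(S)\ge|S|^3/(16D^5)$. So some $S'\subset S$ has $|S'|\ge D^{-C}|S|$ and $|2S'|\le D^C|S'|$. Let $P\subset2S'-2S'$ be given by Sanders's theorem.

The Plünnecke–Ruzsa inequality bounds $|S'+P|$ and $|6P|$ by $D^C|S'|$. Put $Q=\exp(C\log^7D)$, with $C$ large. By the covering lemma, there is $z\in\mathbb Z^d$ such that

$$|S\cap(z+2P)|\ge N/Q,\qquad|6P|\le Q\min(|P|,N).\tag{6}$$

Since $P\subset\{|k|\le8n\}$, the progression $6P$ is admissible once trivial generators are discarded.

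*Step 2: a piece of mass at least $\theta/4$.* Let

$$\Phi=\frac1{|3P|}\Big|\sum_{k\in3P}e^{i\langle k,\cdot\rangle}\Big|^2.$$

This is an even probability density. Its Fourier coefficients are non-negative, vanish outside $6P$, and are at least $|P|/|3P|\ge1/Q$ on $2P$. Put $g=U*\Phi$ and $Q'=16Q^2/\theta^2$. Split $U=U'+U''$, where $U'=UI(g\ge N/Q')$. Then

$$\sum_k\hat\Phi(k-z)|\hat U''(k)|^2\le\iint U''(x)U''(y)\Phi(x-y)\le\int U''g\le N/Q'.$$

By (6), some $k\in S$ has $|\hat U''(k)|^2\le Q^2/Q'=\theta^2/16$. For this $k$,

$$\|U'\|_1\ge|\hat U'(k)|\ge\theta/4.$$

We remove $U'$ and continue with $U''$. The process stops after at most $4/\theta$ removals.

*Step 3: the spectrum of the piece.* Let $\nu=U'/\|U'\|_1$ and

$$\Gamma=\{k\in\Omega:|\hat\nu(k)|\ge\theta/2\}.$$

By Jensen's inequality,

$$\int\nu\log(\nu/g)\le\log\int\nu^2/g\le\log(16Q'/\theta^2)\le C\log^7D.$$

Let $\Lambda\subset\Gamma$ be maximal such that no non-trivial combination of its elements, with coefficients in $\{0,\pm1\}$, belongs to $6P$. Put $t=\theta/2$. Choose phases so that $h=\sum_{k\in\Lambda}\cos(\langle k,\cdot\rangle+\phi_k)$ satisfies $\int\nu h\ge t|\Lambda|$.

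Apply $e^{t\cos y}\le\cosh t+\sinh t\cos y$ to each factor of $e^{th}$ and expand the product. Every non-constant term is orthogonal to $g$, whose spectrum lies in $6P$. Since $g\ge0$ and $\int g\le1$,

$$\log\int ge^{th}\le|\Lambda|\log\cosh t\le t^2|\Lambda|/2.$$

On the other hand, Jensen's inequality gives

$$\log\int ge^{th}\ge t\int\nu h-\int\nu\log(\nu/g)\ge t^2|\Lambda|-C\log^7D.$$

Thus $|\Lambda|\le C\theta^{-2}\log^7D$. By maximality,

$$\Gamma\subset6P+\Big\{\sum_{k\in\Lambda}\epsilon_kk:\ \epsilon_k\in\{0,\pm1\}\Big\}.$$

This is an admissible progression of rank at most $r$ and cardinality at most $3^{|\Lambda|}QN\le e^rN$.

Finally, let $k\in\Omega$ satisfy $|\hat H(k)|\ge\theta$ and lie outside the last set $S$. Summing over the removed pieces gives

$$\sum|\hat U'(k)|>\frac\theta2\ge\frac\theta2\sum\|U'\|_1 .$$

So $k$ lies in one of the sets $\Gamma$. $\square$

The weight $w$ forces us to treat the shells $\Sigma_j$ separately. To avoid losing a further logarithm, we show that few shells matter.

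Fix a smooth even function $\psi$ with $0\le\psi\le1$, equal to 1 on $|\xi|\le1/2$ and to 0 on $|\xi|\ge1$. Let $V_R$ be the function on $\mathbb T$ with Fourier coefficients $\psi(k/R)$. It is the periodization of a dilated Schwartz function, so for all $R>0$

$$\|V_R\|_1\le C,\qquad\|\nabla V_R\|_1\le CR,\qquad\|U-V_R*U\|_1\le C\|\nabla U\|_1/R.\tag{7}$$

In the next two lemmas $H$ is real, $\|H\|_1\le1$ and $\|\hat H\|_w^2\le W$, with $W\ge1$. Then

$$\|H-V_R*H\|_2^2\le CWR^{1-d}.\tag{8}$$

Put $N_j=W2^{-j(d-1)}$ and $S_j=\{k\in\Sigma_j:|\hat H(k)|\ge\theta\}$, where $0<\theta\le1/2$.

**Lemma 3.** *For $D\ge1/\theta$, at most $C\theta^{-1}\log D$ indices $j\ge1$ satisfy $|S_j|>N_j/D$.*

**Proof.** For such a $j$, choose $T=|S_j|^{-1}\sum_{k\in S_j}c_ke^{i\langle k,\cdot\rangle}$, with $|c_k|=1$, so that

$$\int HT\ge\theta,\qquad\|T\|_\infty\le1,\qquad\|T\|_2^2\le D/N_j.$$

Let $H_0=V_R*H$, with $R=c\theta2^j$. Let $h=N_jD^a$, where $a=a(d)$ is large, and put $\Psi(z)=\operatorname{sign}(z)(|z|-h)_+$.

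We have $\|\nabla\Psi(H_0)\|_1\le CR$, and $T$ has its spectrum in $|k|\ge2^{j-1}$. So (7), at scale $2^{j-1}$, gives

$$\Big|\int\Psi(H_0)T\Big|\le CR2^{-j}\le\theta/4$$

for small $c$. The function $\Psi(H)-\Psi(H_0)$ is bounded by $|H-H_0|$ and vanishes outside a set of measure $C/h$. By (8), its $L_1$ norm is at most $C(\theta^{1-d}N_j/h)^{1/2}\le\theta/4$. Therefore

$$\int\min(|H|,h)\,|T|\ge\Big|\int(H-\Psi(H))T\Big|\ge\theta/2.$$

By the Cauchy–Schwarz inequality, the set $\{|H|\le N_jD^{-a}\}$ contributes at most $D^{(1-a)/2}\le\theta/4$ to the left-hand side. Hence

$$\int\min(|H|,N_jD^a)\,I(|H|>N_jD^{-a})\ge\theta/4.$$

The sequence $N_j$ is geometric, so the sum of these integrands over all $j$ is at most $C|H|\log D$. Integration proves the lemma. $\square$

**Lemma 4.** *For every $i\ge1$ there are $r\le C4^ii^7$ and $F\in\mathcal F_r$ such that*

$$w(F)\le e^rW,\qquad w\{k\in\Omega\setminus F:|\hat H(k)|\ge2^{-i}\}\le C2^{-8i}W.$$

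**Proof.** Take $\theta=2^{-i}$ and $D=2^{10i}$. Call $j\in\{1,\dots,J\}$ active if $|S_j|>N_j/D$. Note that $w(k)\le CW/N_j$ on $\Sigma_j$.

Apply Lemma 3 with $2^{l+1}D$ for $l=0,1,\dots$. It shows that the sets $S_j$ with inactive $j$ have total weight at most

$$CW\sum_{l\ge0}\frac{\theta^{-1}(l+\log D)}{2^lD}\le C2^{-8i}W.$$

For active $j$, let $H_j=H-V_{2^{j-1}}*H$. Then $\hat H_j=\hat H$ on $\Sigma_j$, $\|H_j\|_1\le C_1$ for some $C_1\ge1$, and $\|H_j\|_2^2\le CN_j$. Apply Lemma 2 to the positive and negative parts of $H_j/C_1$, with parameters $\theta/(2C_1)$ and $2C_1D$. Intersect the resulting progressions with $\Sigma_j$.

We obtain at most $C/\theta$ sets. Each has rank at most $C4^ii^7$ and weight at most $\exp(C4^ii^7)W$. They cover $S_j$ up to weight $CW/D$. There are at most $Ci2^i$ active indices. Let $F$ be the union of all these sets and $\{0\}$. $\square$

Now fix $g,g'\in\mathcal C_n$ and put $\zeta=g-g'$. For all $r,j$,

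$$|[\varphi,\zeta]|\le C\|\varphi\|_w(r+2^j)\sqrt{\log n/n},\qquad\varphi\in\mathcal D_{r,j}.\tag{9}$$

If $8\ell_{r,j}\le n$, this follows from (2). Otherwise it follows from the bound

$$|[\varphi,\zeta]|\le2L\|\varphi\|_{\ell_2},\tag{10}$$

which holds for every $\varphi$.

**Lemma 5.** *Let $G=F\setminus F'$, with $F,F'\in\mathcal F_r$. Let $U$ be real with $\|U\|_1\le1$. Suppose that $\|\hat U1_G\|_w\le b$ and $w(G)\le4^rb^2$, where $b\ge1/n$. Then*

$$|[\hat U^21_G,\zeta]|\le Cr^{3/2}b\sqrt{\log n/n}.$$

**Proof.** Move the mass of $U$ to the nearest grid points. This changes $\hat U1_\Omega$ and $\hat U^21_\Omega$ by at most $Cn^{-2}$ in the norm $\|\cdot\|_w$. By (10), after multiplying $b$ by a constant, we may assume that $U$ is a signed measure on the grid with total variation at most 1.

There is then a random pair $(\epsilon,x)$, with $\epsilon\in\{0,\pm1\}$ and $x$ in the grid, such that $\hat U(k)=E\epsilon e^{i\langle k,x\rangle}$. Averaging independent copies gives independent $m_j\in\mathcal M_j$, for $0\le j\le r$, and $m'\in\mathcal M_r$. All have mean $\hat U$. Put

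$$\alpha_j=m_j^2I(|m_j|>\eta_{r,j})\quad(0\le j\le r),\qquad\alpha_{r+1}=m_rm'.$$

Then $\alpha_0=0$ and $E\alpha_{r+1}=\hat U^2$.

Fix $k$ and $j\le r$, and write $\eta=\eta_{r,j}$. By Hoeffding's inequality, $|m_j(k)-\hat U(k)|\le\eta/2$ except with probability $4e^{-4r}$. When this inequality holds,

$$|\alpha_j(k)-\hat U(k)^2|\le\tfrac32\eta|\hat U(k)|.$$

Indeed, $|\hat U(k)|\ge\eta/2$ if $|m_j(k)|>\eta$, and $|\hat U(k)|\le3\eta/2$ otherwise. Summing over $k\in G$ gives

$$E\|(\alpha_j-\hat U^2)1_G\|_w^2\le C\eta^2b^2+Ce^{-4r}w(G)\le Cr4^{-j}b^2.$$

The final bound also holds for $j=r+1$, because

$$E|\alpha_{r+1}(k)-\hat U(k)^2|^2\le2\cdot4^{-r}|\hat U(k)|^2+16^{-r}.$$

Every realization of $(\alpha_j-\alpha_{j-1})1_G$ belongs to $\mathcal D_{r,j}$. By (9),

$$|[\hat U^21_G,\zeta]|\le\sum_{j=1}^{r+1}E\big|[(\alpha_j-\alpha_{j-1})1_G,\zeta]\big|\le Cb\sqrt{\frac{r\log n}n}\sum_{j=1}^{r+1}2^{-j}(r+2^j).$$

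The last sum is at most $3r$. $\square$

**Proof of Theorem 1.** The first assertion is the union bound for (2).

For the second, normalize $\|K\|_1=1$ and assume $W=\|\hat K\|_w^2<\infty$. Note that $W\ge1$. Every translate of $K^{*10}$ is the tenth power of a translate of $K$. So it suffices to bound $K^{*10}*\zeta(0)=[\hat U^2,\zeta]$, where $U=K^{*5}$.

Let $F_0=\emptyset$. Let $F_i$ be the union of the sets given by Lemma 4 for $H=K$ and the indices $1,\dots,i$. Then $F_i\in\mathcal F_{r_i}$ and $w(F_i)\le e^{r_i}W$, for an increasing sequence of integers $r_i\le C4^ii^7$. Separate the frequencies where $|\hat K|<2^{-i}$ from the others. Since $|\hat K|\le1$, this gives

$$\|\hat U1_{\Omega\setminus F_i}\|_w^2\le C2^{-8i}W,\qquad i\ge0.\tag{11}$$

Let $i_n$ be the least integer with $16^{i_n}\ge\sqrt n$. For $1\le i\le i_n$, Lemma 5 applies with

$$G=F_i\setminus F_{i-1},\qquad b=C16^{-i}\sqrt W,\qquad r=r_i+4i.$$

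Hence

$$|[\hat U^21_{F_{i_n}},\zeta]|\le C\sqrt{\frac{W\log n}n}\sum_{i\ge1}16^{-i}(4^ii^7)^{3/2}\le C\sqrt{\frac{W\log n}n}.$$

By (10) and (11), the frequencies in $\Omega\setminus F_{i_n}$ contribute at most $C\sqrt{W/n}$. So do those outside $\Omega$, since $w\ge n$ there. $\square$

**Proof of Theorem 2.** Work on the event $f\in\mathcal C_n$. Fix $t\in\{t_1,\dots,t_m\}$, let $K$ attain $\mathcal E_n(t,f)$, and put $\zeta=f-g_t$. Let $\delta_0$ be the unit mass at zero. On $\mathbb T$, define

$$\Pi=(\delta_0-K^{*10})*(\delta_0-K_t^{*10}).$$

We have

$$\zeta-\Pi*\zeta=K^{*10}*\zeta+(\delta_0-K^{*10})*K_t^{*10}*\zeta.$$

By Theorem 1 and (1), the sup-norm of this function is at most $CM^{19}t$. Next,

$$\Pi*f=\mu*(f-K*f),\qquad\mu=(\delta_0-K_t^{*10})*\sum_{l=0}^9K^{*l},$$

and $\mu$ has total variation at most $20M^{19}$. The same holds for $g_t$, with $K$ and $K_t$ exchanged.

Bound each residual by $t$ plus its excess over $t$. The excess for $f$ has integral $\mathcal E_n(t,f)$. By (3), the integral of the excess for $g_t$ is no larger. So, for $C_0$ large,

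$$|g_t-f|\le C_Mt+e_t,\qquad e_t\ge0,\qquad\int e_t\,dx\le C_M\mathcal E_n(t,f).$$

Thus $f(x)$ lies within $e_{t_j}(x)$ of the interval used to define $z_j$. It follows that

$$|z_j-f(x)|\le2C_Mt_j+e_{t_j}(x),\qquad|z_j-f(x)|\le\max\{|z_{j-1}-f(x)|,\ e_{t_j}(x)\}.$$

Consequently $|f^*-f|\le2C_Mt_j+\sum_{l\ge j}e_{t_l}$ for every $j$.

If $t\le1$ and $\mathcal E_n(t,f)<\infty$, round $t$ up to a power of two. Then (4) follows from the monotonicity of $\mathcal E_n$. In the other cases (4) is trivial, since $|f^*-f|\le2L$.

For any $K\in\mathcal K(M)$, the right-hand side of (4) vanishes at $t=\max(\|K*f-f\|_\infty,v(K)\sqrt{\log n})$. The exceptional event contributes at most $4L^2n^{-2}\le Cr_n^*(f)$ to the risk. This proves (5). $\square$

**Proof of Theorem 3.** (i) A probability density vanishing outside $A_t$ has bias at most $t$. Apply (5).

(ii) There is a smooth, compactly supported univariate kernel with integral 1, vanishing moments of orders $1,\dots,k$, and $L_1$ norm at most $2^{1/d}$. To obtain it, correct the moments of a smooth density by functions spread over an interval of length $R$. The corrections have $L_1$ norm $O(1/R)$.

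Take the product of its dilates along the $e_i$, with bandwidths $b^{1/\beta_i}$. For small $b$ this gives $K\in\mathcal K(2)$ with

$$\|K*f-f\|_p\le Cb,\qquad v^2(K)\le Cb^{-\gamma}/n.$$

Put $t=(\log n/n)^{1/(2+\gamma)}$. We may assume that $n$ is large. For $p=\infty$, take $b=t$ in (5).

For $p<\infty$ and $s\ge t$, take $b=Ct(t/s)^{2/\gamma}$. Since $(|z|-s)_+\le|z|^ps^{1-p}$, we obtain $\mathcal E_n(s,f)\le Cs(t/s)^{p(1+2/\gamma)}$. For $q>1$,

$$|z|^q\le Ct^q+C\int_t^\infty(|z|-4C_Ms)_+s^{q-2}ds.$$

Apply this to $z=f^*(x)-f(x)$, integrate over the unit ball and use (4):

$$\|f^*-f\|_q^q\le Ct^q+C\sum_{j\ge0}2^{-j(q-1)}\int_t^\infty s^{q-2}\mathcal E_n(s,f)\,ds\le Ct^q.$$

The exceptional event is negligible as before.

(iii) For $t\le1/d$, let

$$A(t)=\{y:\ \max_i|y_i|\le t,\ \max_i\operatorname{dist}(\langle\omega_i,y\rangle,2\pi\mathbb Z)\le t\}.$$

Partition the range of the $d+r$ coordinates into boxes of side at most $t$. The difference of two points from the same box lies in $A(t)$. This shows that $|A(t)|\ge ct^{d+r}$ and $|A(2t)|\le C|A(t)|$.

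A product of smooth cut-offs of these coordinates equals 1 on $A(t)$ and vanishes outside $A(2t)$. Its derivatives of order $l$ are bounded by $C_l(\Lambda/t)^l$. Normalize it to a probability density $K$. Its bias is at most $Ct$. Interpolation between integer Sobolev norms gives $v^2(K)\le C(\Lambda/t)^{d-1}t^{-d-r}/n$.

Now take $t^{2d+r+1}=\Lambda^{d-1}\log n/n$ in (5). If this value exceeds $1/d$, the claim is trivial. $\square$

**Proof of Theorem 4.** We use a sparse mixture, as in Cai and Low (2004) and Harchaoui *et al.* (2015). Call a quantity *negligible* if it is $O(n^{-l})$ for every $l$.

Put $\lambda=n^{1/(2d-1)}$ and fix $0<\epsilon\le1/2$. Choose $N\asymp\lambda^{(1-\epsilon)(d-1)}$ unit vectors with $|\xi_i\pm\xi_j|\ge\lambda^{\epsilon-1}$ for $i\ne j$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le\chi(0)=1$. For $a\le1$ and a symmetric probability measure $\pi$ on $\{1/2\le|t|\le1\}$, put

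$$f_j(x)=a\chi(x)\int e^{i\lambda t\langle\xi_j,x\rangle}\pi(dt).$$

Integration by parts along the hyperplane gives

$$|Rf_j(s,u)|\le C_l\big(1+\lambda\min_\pm|s\pm\xi_j|\big)^{-l}$$

for every $l$. So $Rf_iRf_j$ is negligible for $i\ne j$. By the projection theorem, $\iint(Rf_j)^2\le C\lambda^{1-d}\|f_j\|_2^2$ up to a negligible term.

Form $m$ disjoint groups of $\lfloor N/m\rfloor$ indices. Let $S$ contain one index from each group, chosen uniformly and independently. Put $f_S=\sum_{j\in S}f_j$, and suppose $ma\le L$. Let $Z_S$ be the likelihood ratio of $f_S$ with respect to the zero image. For large $n$,

$$E_0Z_SZ_{S'}=\big(E\exp(Rf_S\,Rf_{S'}/\sigma^2)\big)^n\le2e^{\kappa|S\cap S'|},\qquad\kappa=Cn\lambda^{1-d}\max_j\|f_j\|_2^2,$$

where the inner expectation is over one design point. The likelihood ratio of the mixture therefore has second moment at most $2\exp(2m^2e^\kappa/N)$.

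Suppose that $m^2e^\kappa\le CN$. Applying the Cauchy–Schwarz inequality to the event $\{\tilde f(0)\ge ma/2\}$ gives

$$\max\Big\{E_0|\tilde f(0)|,\ \max_SE_{f_S}|\tilde f(0)-f_S(0)|\Big\}\ge cma.\tag{12}$$

(i) If $B>\lambda^{1/4}$, then $B^{d/2}\ge n^{1/16}$ and there is nothing to prove. Otherwise take $\epsilon=1/2$, let $\pi$ be uniform on $\{\pm1\}$, and put

$$m=\lfloor c_1M^2\rfloor,\qquad a^2=c_1\lambda^{d-1}\log n/n,\qquad h=c_2/B,$$

with $c_1$ and then $c_2$ small. Choose $M_0$ so that $m\ge1$. We have $N\ge cn^{1/6}$, $m^2\le n^{1/12}$, $e^\kappa\le n^{1/12}$ and $ma\to0$. So (12) holds.

Let $\phi$ be a smooth probability density on the unit ball, and let $\phi_h=h^{-d}\phi(\cdot/h)$. Define

$$K_S(x)=2\phi_h(x)\sum_{j\in S}\cos(\lambda\langle\xi_j,x\rangle)+c_S\phi(x),$$

with $c_S$ chosen so that $\int K_S=1$. The frequencies $0$ and $\pm\lambda\xi_j$ are at least $\lambda^{1/2}$ apart, and $h\ge c_2\lambda^{-1/4}$. So $c_S-1$ and all cross terms are negligible. In particular,

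$$K_S*f_S=a(\phi_h*\chi)\sum_{j\in S}\cos(\lambda\langle\xi_j,\cdot\rangle)$$

up to a negligible term. Using the Cauchy–Schwarz inequality for the $L_1$ norm, we obtain

$$\|K_S*f_S-f_S\|_\infty\le Cmah,\qquad\|K_S\|_1\le C\sqrt m\le M,\qquad v^2(K_S)\le Cmh^{-d}\lambda^{d-1}/n.$$

Apply the hypothesis with $K_S$, both to $f_S$ and to the zero image. For small $c_2$, the bias term is at most half the right-hand side of (12). Hence $A\max_Sv(K_S)\ge cma/2$, which gives $AB^{d/2}\ge cM\sqrt{\log n}$.

(ii) Let $\pi$ have a smooth density, so that $\|f_j\|_2^2\le Ca^2/\lambda$. Take $a^2=\lambda^d/n$ and $m=\lfloor\sqrt N\rfloor$. Then $\kappa\le C$ and $ma\to0$, so (12) holds.

Let $\delta(s)=1/(2\lambda)$ within distance $\lambda^{\epsilon-1}$ of the points $\pm\xi_j$, $j\in S$, and let $\delta(s)=1$ elsewhere. Since $\hat\chi$ decreases rapidly, the integral of $|\hat f_S|$ over the discarded frequencies is negligible. Therefore both $r_n^{\rm dir}(f_S)$ and $r_n^{\rm dir}(0)$ are at most

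$$Cm\lambda^{(\epsilon-1)(d-1)}\lambda^{2d-1}/n=Cma^2\lambda^{\epsilon(d-1)}.$$

By (12), for one of these images the ratio of the mean squared error to $r_n^{\rm dir}$ is at least

$$cm\lambda^{-\epsilon(d-1)}\ge cn^{(1-3\epsilon)(d-1)/(4d-2)}.$$

Taking $\epsilon$ small completes the proof. $\square$

## References

Abhishek, A. and Arya, S. (2020) Adaptive estimation of a function from its exponential Radon transform in presence of noise. arXiv:2011.06887.

Bartl, D. and Mendelson, S. (2025) Uniform mean estimation via generic chaining. Preprint.

Bourgain, J. (2014) An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, pp. 65–70. Cham: Springer.

Brenner Miguel, S. and Steck, J. (2023) Adaptive local density estimation in tomography. arXiv:2306.15640.

Cai, T.T. and Low, M.G. (2004) Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, **32**, 552–576.

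Cavalier, L. (2001) On the problem of local adaptive estimation in tomography. *Bernoulli*, **7**, 63–78.

Chang, M.-C. (2002) A polynomial bound in Freiman's theorem. *Duke Math. J.*, **113**, 399–419.

Donoho, D.L. (1995) Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.*, **2**, 101–126.

Goldenshluger, A. and Lepski, O. (2008) Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, **14**, 1150–1190.

Goldenshluger, A. and Lepski, O. (2009) Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields*, **143**, 41–71.

Green, B. (2005) Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, **25**, 307–326.

Green, B. and Sanders, T. (2008) A quantitative version of the idempotent theorem in harmonic analysis. *Ann. of Math.*, **168**, 1025–1054.

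Harchaoui, Z., Juditsky, A., Nemirovski, A. and Ostrovsky, D. (2015) Adaptive recovery of signals by convex optimization. *Proc. Mach. Learn. Res.*, **40**, 929–955.

Johnstone, I.M. and Silverman, B.W. (1990) Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.*, **18**, 251–280.

Juditsky, A. and Nemirovski, A. (2009) Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.*, **27**, 157–179.

Kerkyacharian, G., Le Pennec, E. and Picard, D. (2012) Radon needlet thresholding. *Bernoulli*, **18**, 391–433.

Korostelev, A.P. and Tsybakov, A.B. (1991) Optimal rates of convergence of estimators in a probabilistic setup of tomography problem. *Problems Inform. Transmission*, **27**, 73–81.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997) Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

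Lepskii, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Natterer, F. (1986) *The Mathematics of Computerized Tomography*. Chichester: Wiley.

Rudelson, M. and Vershynin, R. (2008) On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, **61**, 1025–1045.

Sanders, T. (2012) On the Bogolyubov–Ruzsa lemma. *Anal. PDE*, **5**, 627–655.

Tao, T. and Vu, V. (2006) *Additive Combinatorics*. Cambridge: Cambridge University Press.
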